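\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\eps}{\epsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\surf}{\mathsf{surf}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\sq}{\mathsf{sq}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
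\newcommand{\cD}{\mathcal{D}}
\newcommand{\wt}{\widetilde}

\title{How hard is it to count the dimensions of your function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f:\R^n\to\{-1,1\}$ is a \emph{linear $k$-junta} if it factors through a projection onto $k$ dimensions. De, Mossel and Neeman showed that, under the Gaussian measure, linear $k$-juntas of surface area at most $s$ can be tested with $\poly(k\cdot s/\eps)$ queries. We show that the best possible exponent of $k$ in such a bound is two.

Our main result is a lower bound. For $n\ge 2k$, $\eps=1/10$ and $s\ge C\log^3k$, every tester makes $\Omega(k^2/\log^3k)$ queries, even if it is adaptive and has two-sided error. We also give a non-adaptive tester that makes $k^2\cdot\poly(s/\eps)$ queries. Thus, already at polylogarithmic surface area, linear juntas are nearly quadratically harder to test than juntas on the Boolean cube, and adaptivity saves at most a polylogarithmic factor. The lower bound hides the irrelevant directions around a cycle of subspaces, and its proof rests on decay of correlations for the tester's posterior distribution.
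\end{abstract}

\section{Introduction}

Junta testing asks whether a function depends on only $k$ of its $n$ variables. Fischer, Kindler, Ron, Safra and Samorodnitsky~\cite{FKRSS} showed that on the Boolean cube the number of queries need not depend on $n$, and much later work went into finding how it depends on $k$. At constant distance, the answer is $\Theta(k\log k)$ for adaptive testers~\cite{Bla09,Sag18} and $\wt\Theta(k^{3/2})$ for non-adaptive ones~\cite{Bla08,CSTWX}.

De, Mossel and Neeman~\cite{DMN19} introduced a version of the problem with no preferred basis. They call $f:\R^n\to\{-1,1\}$ a \emph{linear $k$-junta} if $f(x)$ is determined by the projection of $x$ onto some subspace of dimension at most $k$. The distance between two functions is the probability that they disagree at a standard Gaussian point. Some regularity is needed to make this class testable, and they measure it by the Gaussian surface area $\surf(f)$.

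\begin{definition}\label{def:tester}
A \emph{$(k,s,\eps)$-tester} is a randomized algorithm with query access to $f:\R^n\to\{-1,1\}$ which, with probability at least $2/3$,
\begin{enumerate}
\item accepts if $f$ is a linear $k$-junta and $\surf(f)\le s$;
\item rejects if $f$ is $\eps$-far from every linear $k$-junta.
\end{enumerate}
\end{definition}

The main theorem of~\cite{DMN19} gives a non-adaptive $(k,s,\eps)$-tester with $\poly(k\cdot s/\eps)$ queries. (That tester also rejects functions that are far from having small surface area. A lower bound for Definition~\ref{def:tester} applies to this harder task too.) The polynomial was not optimized there, and with the stated parameters it grows roughly like $k^8$. The lower bound in~\cite{DMN19} concerns only $s$: it takes $k=1$ and shows that non-adaptive testers need $s^{\Omega(1)}$ queries. As far as we know, earlier work leaves open that $\wt O(k)\cdot\poly(s/\eps)$ queries suffice, in analogy with the cube.

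\begin{question}\label{q:main}
What is the least exponent $a$ for which there are $(k,s,\eps)$-testers making $k^{a}\cdot\poly(s/\eps)$ queries? Does it depend on whether the tester is adaptive?
\end{question}

Our main result is that $a\ge2$, with or without adaptivity.

\begin{theorem*}
There are constants $c,C>0$ such that the following holds for all sufficiently large $k$, all $n\ge2k$ and all $s\ge C\log^3k$. Every $(k,s,1/10)$-tester on $\R^n$, adaptive or not, makes at least $c\,k^2/\log^3k$ queries.
\end{theorem*}

The proof occupies Sections~\ref{sec:lb} and~\ref{sec:sign}. It is essential for Question~\ref{q:main} that the surface area is $k^{o(1)}$, since hard instances of surface area $k^{\Omega(1)}$ would be consistent with a $k\cdot\poly(s/\eps)$ tester. The theorem excludes even $k^{2-\delta}\cdot\exp((s/\eps)^{1/4})$ queries, for every fixed $\delta>0$.

\subsubsection*{A tester with the optimal exponent}

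In Section~\ref{sec:alg} we show that the exponent two is attained.

\begin{theorem*}
For all $n,k\ge1$, $s\ge1$ and $\eps\in(0,1)$, there is a non-adaptive $(k,s,\eps)$-tester that makes $k^2\cdot\poly(s/\eps)$ queries.
\end{theorem*}

Together the two theorems answer Question~\ref{q:main}. In particular, when $n\ge2k$, $\eps=1/10$ and $C\log^3k\le s\le\poly(\log k)$, both the adaptive and the non-adaptive query complexity are $\wt\Theta(k^2)$. We do not determine the complexity when $s$ and $\eps$ are both absolute constants, and we have not optimized the dependence on them.

\subsection{Related Work}

\paragraph{Testing linear juntas.}
The closest work is~\cite{DMN19} and its sequel~\cite{DMN21}, which gives a tolerant tester with $k^{\poly(s/\eps)}$ queries. Our tester uses the main idea of~\cite{DMN19}, namely to test the rank of the gradients of a smoothed version of $f$, and also their estimator for directional derivatives. The second moment matrix of these gradients appears in~\cite{DMN21} and in the learning algorithm of~\cite{DKKTZ}. Over $\mathbb F_2$, the analogous property has query complexity $2^{\Theta(k)}$~\cite{GOSSW}.

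\paragraph{Testing the rank of a matrix.}
Krauthgamer and Sasson~\cite{KS03} test for rank $k$ by reading a random submatrix of side $O(k/\eps)$, and our tester follows this pattern. Quadratic lower bounds for rank are known for non-adaptive entry queries over the reals~\cite{BLWZ} and for adaptive bilinear queries over finite fields~\cite{RWZ,SS24}. These results concern exact rank. For example, the two real ensembles in~\cite{BLWZ} differ by a polynomially small perturbation. To keep the surface area polylogarithmic, we need many surplus singular values that are within a polylogarithmic factor of the typical one.

\paragraph{Estimating a spectrum.}
Our hard instances come from a periodic and an antiperiodic cycle, whose spectra have the same low moments. Hiding a parity around a cycle is a familiar device in streaming lower bounds~\cite{VY11}, and moments are central to spectrum estimation~\cite{KV17}. Recently Fanizza, O'Donnell and Wadhwa~\cite{FOW26} used moment matching to prove a nearly quadratic sample lower bound for testing the rank of a quantum state. The main difficulty in our setting is different: the tester chooses its queries adaptively, and by binary search it can measure linear forms to very high precision.

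\subsection{Techniques}

Both results come from viewing $f$ as a matrix whose rows are gradients. A query to $f$ looks at one location, and so it can measure only \emph{one row}, along a direction of the tester's choice. The upper bound measures about $k$ random rows along about $k$ random directions. It asks whether the result is close to rank $k$ in Frobenius norm, and for this each entry is needed only to an accuracy independent of $k$.

For the lower bound we go in the other direction, and turn a matrix into a function. We use $O(\log k)$ address variables to select rows, and apply a square wave to their inner product with the remaining variables. It then suffices to prove a lower bound for algorithms that make exact linear measurements of individual rows. The restriction to individual rows has to be used: an algorithm that could multiply cheaply by both the matrix and its transpose would find the kernel of a well-conditioned matrix by power iteration.

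To build the matrix, place $L=O(\log k)$ orthogonal subspaces around a cycle, and hide a Gaussian vector $v_j$ in the $j$th one. The rows attached to the edge $(j,j+1)$ are random vectors orthogonal to $(v_j,v_{j+1})$. On the last edge we use $(v_L,\sigma v_1)$ for a sign $\sigma$. If $\sigma=1$ then $(v_1,\dots,v_L)$ lies in the kernel. If $\sigma=-1$ then the constraints do not close up around the cycle. We plant about $k/\log k$ such cycles at once, and a hybrid argument reduces the problem to hiding a single sign with polynomially small advantage.

Given the answers to the queries, $v_1,\dots,v_L$ form a spin system with nearest-neighbor interactions, and the two signs correspond to periodic and antiperiodic boundary conditions. This holds however the queries were chosen. Rows that were measured only a few times contribute a potential with small Hessian, by a matrix martingale inequality. The other rows impose nearly hard constraints, but the constraints from the two sides of a spin involve nearly orthogonal subspaces. After a change of variables, the system is therefore uniformly log-concave and weakly coupled. Correlations in such systems decay exponentially, as in the work of Helffer and Sj\"ostrand~\cite{HS94}, so the two partition functions nearly agree. The Hessian bound is valid only while the queries are poorly aligned with the hidden vectors. We maintain this condition by induction on time, using the log-concavity established at the previous step.

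\section{Preliminaries}

We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Pi_E$ for the orthogonal projection onto $E$. Functions and algorithms are measurable. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function $F$ is \emph{even} if $F(-x)=F(x)$, where all arguments change sign together.

\subsection{Noise and surface area}

If $A=\{f=1\}$ and $A_\delta$ is its $\delta$-neighborhood, then $\surf(f)=\liminf_{\delta\to0}\gamma(A_\delta\setminus A)/\delta$. For $t>0$ put
\[
f_{t,y}(x)=f\big(e^{-t}y+\sqrt{1-e^{-2t}}\,x\big),\qquad P_tf(y)=\E_{x}f_{t,y}(x),\qquad \NS_t(f)=\Pr_{x,y}[f(y)\ne f_{t,y}(x)],
\]
where $x,y\sim\gamma$ are independent.

\begin{fact}[\cite{Led94}; see {\cite[Section 2]{DMN19}}]\label{fact:noise}
Let $f:\R^n\to\{-1,1\}$ and $\kappa=(e^{2t}-1)^{-1/2}$. Then
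\begin{enumerate}
\item $\frac12\E|f-P_tf|=\NS_t(f)\le2\sqrt t\cdot\surf(f)$;
\item $\nabla P_tf(y)=\kappa\,\E_x[f_{t,y}(x)\,x]$, and in particular $|\nabla P_tf(y)|\le\kappa$.
\end{enumerate}
\end{fact}

\subsection{Some useful concentration inequalities}

\begin{fact}[Brascamp--Lieb, Bakry--\'Emery; see~\cite{BGL}]\label{fact:lc}
Let $\mu$ be a probability measure with density proportional to $e^{-H}$, where $H$ is $\mathcal C^2$ and $\nabla^2H\succeq aI$ for some $a>0$. Every Lipschitz $F$ satisfies $\Var_\mu F\le a^{-1}\E_\mu|\nabla F|^2$. If $F$ is $1$-Lipschitz, then $\mu(|F-\E_\mu F|\ge r)\le2e^{-ar^2/2}$.
\end{fact}

\begin{fact}[Vapnik--Chervonenkis; see {\cite[Chapter 8]{Ver18}}]\label{fact:vc}
There is an absolute constant $K\ge2$ with the following property. Draw $M\ge Km$ independent samples from a distribution on a space of dimension at most $4m$. With probability $1-e^{-\Omega(m)}$, every slab $\{w:|\inp wz|<a\}$ has empirical measure within $0.04$ of its true measure.
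\end{fact}

We fix this $K$ for the rest of the paper.

\subsection{Inequalities for random matrices}

\begin{fact}[Matrix Freedman inequality~\cite{Tro11}]\label{fact:freedman}
Let $\Delta_1,\dots,\Delta_T$ be a martingale difference sequence of symmetric $N\times N$ matrices with $\|\Delta_t\|\le R$. For all $a,V>0$,
\[
\Pr\Big[\big\|\textstyle\sum_t\Delta_t\big\|\ge a\ \text{ and }\ \big\|\sum_t\E_{t-1}\Delta_t^2\big\|\le V\Big]\le2N\exp\Big(-\dfrac{a^2/2}{V+Ra/3}\Big).
\]
\end{fact}

For a positive semidefinite $\Sigma$, let $\tail_k(\Sigma)=\min_{\dim E\le k}\tr(\Pi_{E^\perp}\Sigma)$. This is the sum of all but the $k$ largest eigenvalues. The squared Frobenius distance from a matrix $A$ to the matrices of rank at most $k$ is $\tail_k(AA^T)$.

\begin{lemma}\label{lem:tail}
If $Y_1,\dots,Y_r$ are independent copies of a random vector $Y$, then
\[
\E\Big|\tail_k\Big(\frac1r\sum_iY_iY_i^T\Big)-\tail_k(\E YY^T)\Big|\le2\sqrt{k\E|Y|^4/r}.
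\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the difference of the two matrices. If $\dim E\le k$, then $|\tr(\Pi_{E^\perp}\Delta)|\le|\tr\Delta|+\sqrt k\|\Delta\|_F$. By independence, $\E(\tr\Delta)^2$ and $\E\|\Delta\|_F^2$ are both at most $\E|Y|^4/r$.
\end{proof}

\section{Algorithm with quadratically many queries}\label{sec:alg}

\begin{theorem}\label{thm:ub}
Let $n,k\ge1$, $s\ge1$ and $\eps\in(0,1)$. The algorithm \textsf{Test-sketch} in Figure~\ref{fig:alg} is a non-adaptive $(k,s,\eps)$-tester, and it makes $k^2\cdot\poly(s/\eps)$ queries.
\end{theorem}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}\small
\underline{\textsf{Parameters}}
\[
t=\Big(\frac{\eps}{32s}\Big)^2,\qquad\kappa=(e^{2t}-1)^{-1/2},\qquad r=\Big\lceil\frac{Ck\kappa^4}{\eps^4}\Big\rceil,\qquad\rho=\frac{c\eps}{\kappa},\qquad J=\lceil\rho^{-4}\rceil.
\]
\underline{\textsf{Testing algorithm}}
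\begin{enumerate}
\item Estimate $\NS_t(f)$ to within $\eps/16$, with confidence $0.99$. Reject if the estimate exceeds $\eps/8$.
\item Draw independent $y_1,\dots,y_r,x_1,\dots,x_r\sim\gamma$.
\item For all $i,j\le r$, let $B_{ij}$ be the average over $J$ independent $z\sim\gamma$ of
\[
\frac\kappa\rho\Big(f_{t,y_i}\big(\rho x_j+\sqrt{1-\rho^2}\,z\big)-f_{t,y_i}(z)\Big).
\]
\item Accept if and only if $B$ is within Frobenius distance $\eps r/6$ of a matrix of rank at most $k$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Test-sketch}}\label{fig:alg}
\end{figure}

\begin{proof}
The algorithm makes $O(\eps^{-2})+2r^2J$ non-adaptive queries, and $\kappa=O(s/\eps)$. This gives the query bound.

Let $h=P_tf$ and $A_{ij}=\inp{\nabla h(y_i)}{x_j}$. Write $F_e$ for the degree-$e$ Hermite component of $f_{t,y_i}$. Given $y_i$ and $x_j$, the mean of $B_{ij}$ is $\kappa\sum_{e\ge1}\rho^{e-1}F_e(x_j)$, and its variance is at most $4\kappa^2\rho^2$. By Fact~\ref{fact:noise}, the term $e=1$ is $A_{ij}$. Hence $\E(B_{ij}-A_{ij})^2\le5\kappa^2\rho^2$. If $c$ is small enough, then with probability at least $0.99$,
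\begin{equation}\label{eq:AB}
\|A-B\|_F\le\eps r/7.
\end{equation}

Suppose that $f$ is a linear $k$-junta with $\surf(f)\le s$. Then $\NS_t(f)\le\eps/16$ and $A$ has rank at most $k$, so the algorithm accepts with probability at least $0.98$.

Now suppose that $f$ is $\eps$-far from every linear $k$-junta. We may assume $\NS_t(f)\le\eps/4$, since otherwise Step~1 rejects with probability at least $0.99$. Thus $\E|f-h|\le\eps/2$. Let $\dim E\le k$, and let $h_E$ be the Gaussian average of $h$ along $E^\perp$. The sign of $h_E$ is a linear $k$-junta, so $\E|f-h_E|\ge\eps$ and $\E|h-h_E|\ge\eps/2$. Applying Fact~\ref{fact:lc} on each translate of $E^\perp$ gives $\E|\Pi_{E^\perp}\nabla h|^2\ge\eps^2/4$. That is,
\[
\tail_k(\E\nabla h\nabla h^T)\ge\eps^2/4.
\]
We apply Lemma~\ref{lem:tail} twice. First take $Y=\nabla h(y)$, for which $\E|Y|^4\le\kappa^4$. Then fix the $y_i$ and take $Y=r^{-1/2}(\inp{\nabla h(y_i)}x)_{i\le r}$ with $x\sim\gamma$. This vector is Gaussian and has $\E|Y|^4\le3\kappa^4$. Its covariance has the same nonzero eigenvalues as $\frac1r\sum_i\nabla h(y_i)\nabla h(y_i)^T$, and its empirical second moment matrix is $AA^T/r^2$. If $C$ is large enough, it follows that $\tail_k(AA^T)\ge\eps^2r^2/9$ with probability at least $0.99$. Since $\frac13-\frac17>\frac16$, this and~\eqref{eq:AB} force the algorithm to reject.
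\end{proof}

\section{A lower bound in terms of the dimension}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $k$ be sufficiently large, $n\ge2k$ and $s\ge C\log^3k$. Every $(k,s,1/10)$-tester on $\R^n$ makes at least $ck^2/\log^3k$ queries. This holds for adaptive testers, and under the promise that $\surf(f)\le s$.
\end{theorem}

We will define a distribution $\cD_1$ on linear $k$-juntas and a distribution $\cD_2$ on functions that are usually far from them. Let $L=2\lceil3\log_2k\rceil$. For an integer $m$, let $M$ be the least power of two with $M\ge Km$, and let $\ell=L+\log_2M$. Take $m$ as large as possible subject to $\ell+L(2m-1)-m\le k$. Then $m=\Theta(k/\log k)$, and by maximality
\begin{equation}\label{eq:dims}
k-2L\le\ell+L(2m-1)-m\le k.
\end{equation}
Let $X=X_1\oplus\dots\oplus X_L$ be an orthogonal sum of spaces of dimension $2m-1$, and put $X_{L+1}=X_1$. Since $\ell+\dim X\le k+m\le n$, we may regard $\R^\ell\oplus X$ as a subspace of $\R^n$. Our functions ignore its orthogonal complement.

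Given signs $\sigma\in\{-1,1\}^m$, draw a function as follows.
\begin{enumerate}
\item Independently for each $j\in[L]$, draw orthogonal vectors $v_j^1,\dots,v_j^m\in X_j$. Their directions form a uniformly random orthonormal frame, and their lengths are independent, each distributed as the length of a standard Gaussian in $\R^m$. Put
\[
v_{L+1}^a=\sigma_av_1^a,\qquad u_j^a=(v_j^a,v_{j+1}^a)\in X_j\oplus X_{j+1}.
\]
\item For $j\in[L]$ and $i\in[M]$, independently draw a standard Gaussian vector $w_{j,i}$ in the orthogonal complement of $u_j^1,\dots,u_j^m$ inside $X_j\oplus X_{j+1}$. We call $w_{j,1},\dots,w_{j,M}$ the \emph{rows of edge $j$}.
\item Draw $\theta$ uniformly from $[0,2]$. The signs of the coordinates of $y\in\R^\ell$ encode an \emph{address} $(i,b)\in[M]\times\{-1,1\}^L$. With $\sq(a)=(-1)^{\lfloor a\rfloor}$, define
\[
f(y,x)=\sq\Big(\theta+\lambda\sum_{j=1}^Lb_j\inp{w_{j,i}}x\Big),\qquad\lambda=\frac{C_0L^2}{\sqrt m},
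\]
where $C_0$ is a large absolute constant.
\end{enumerate}
Let $\cD_1$ be the law of $f$ when all the $\sigma_a$ are $1$, and let $\cD_2$ be its law when they are all $-1$.

\begin{lemma}\label{lem:yes}
Every $f\sim\cD_1$ is a linear $k$-junta. Under either distribution, $\surf(f)=O(\log^3k)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Under $\cD_1$, the $m$ orthogonal vectors $(v_1^a,\dots,v_L^a)$ are orthogonal to every row. So $f$ depends on at most $\ell+\dim X-m\le k$ dimensions.

With probability $1-o(1)$, all rows have length at most $3\sqrt m$. In that case, for each fixed address, $f$ changes value only across equally spaced parallel hyperplanes, whose spacing is at least $1/(3\lambda L\sqrt m)=\Omega(L^{-3})$. A Gaussian point is within $\delta$ of one of these with probability $O(\delta L^3)$, and it is within $\delta$ of a change of address with probability $O(\delta\ell)$. Hence $\surf(f)=O(L^3)$.
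\end{proof}

Theorem~\ref{thm:lb} follows from Lemma~\ref{lem:yes} and the next two theorems. Indeed, a tester would accept with probability at least $2/3-o(1)$ under $\cD_1$ and at most $1/3+o(1)$ under $\cD_2$, and $m^2/\log m=\Theta(k^2/\log^3k)$.

\begin{theorem}\label{thm:indist}
If an algorithm makes at most $cm^2/\log m$ adaptive queries, then its acceptance probabilities under $\cD_1$ and $\cD_2$ differ by at most $1/m$.
\end{theorem}

\begin{theorem}\label{thm:far}
With probability $1-o(1)$, a function $f\sim\cD_2$ is $1/10$-far from every linear $k$-junta.
\end{theorem}

\subsection{Reduction to a single sign}

We will change the signs one at a time. To have densities to work with, we also soften the orthogonality constraints.

\begin{definition}\label{def:sign}
The \emph{single sign problem} with sign $\sigma\in\{-1,1\}$ and softness $\tau\in(0,1]$ is as follows. Let $v_1,\dots,v_L$ be independent standard Gaussians in $\R^m$, let $v_{L+1}=\sigma v_1$, and let $u_j=(v_j,v_{j+1})\in\R^{2m}$. Given these, the rows $w_{j,i}\in\R^{2m}$, for $j\in[L]$ and $i\in[M]$, are independent centered Gaussians with covariance
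\[
I-\frac{u_ju_j^T}{|u_j|^2+\tau^2}.
\]
A \emph{query to edge $j$} is a pair $(i,x)\in[M]\times\R^{2m}$, and its answer is the real number $\inp{w_{j,i}}x$.
\end{definition}

\begin{theorem}\label{thm:sign}
Let $m$ be sufficiently large, let $L$ be even with $6\log_2m\le L\le m$, and let $Km\le M\le2Km$. Consider an adaptive algorithm for the single sign problem that makes at most $cm^2/\log m$ queries to each edge. For every $\tau\in(0,1]$, its acceptance probabilities for $\sigma=1$ and $\sigma=-1$ differ by at most $m^{-2}$.
\end{theorem}

We prove Theorem~\ref{thm:sign} in Section~\ref{sec:sign}.

\begin{proof}[Proof of Theorem~\ref{thm:indist}]
We may assume that the algorithm is deterministic. Modify Step~2 of the construction by giving $w_{j,i}$ the covariance $I-\sum_au_j^a(u_j^a)^T/(|u_j^a|^2+\tau^2)$ on $X_j\oplus X_{j+1}$. The vectors $u_j^1,\dots,u_j^m$ are orthogonal, so $\tau=0$ gives the original rows, and we can couple the rows so that they converge as $\tau\to0$. The algorithm is a finite binary tree, so it has finitely many possible queries. Because $\theta$ is uniform, almost surely none of them evaluates $\sq$ at a discontinuity when $\tau=0$. The acceptance probability is therefore continuous at $\tau=0$, and it suffices to treat $\tau\in(0,1]$.

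Consider two sign vectors that differ only in position $a$. Condition on $\theta$ and on all $v_j^{a'}$ with $a'\ne a$. Let $X_j'\subset X_j$ be the orthogonal complement of these vectors. It has dimension $m$, and the $v_j^a$ are independent standard Gaussians in the spaces $X_j'$. Each row of edge $j$ splits into a component in $X_j'\oplus X_{j+1}'$ and an orthogonal component. The former components are an instance of the single sign problem with sign $\sigma_a$. The latter are independent of that instance and have a known law, so a simulator can draw them itself. It can then answer each query to $f$ with one query to each edge.

By Theorem~\ref{thm:sign}, changing one sign changes the acceptance probability by at most $m^{-2}$. Summing over the $m$ signs completes the proof.
\end{proof}

\subsection{$\cD_2$ is far from every linear $k$-junta}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
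With probability $1-o(1)$, all the $|v_j^a|^2$ lie in $[m/2,2m]$. Fix such vectors. We first show that every direction is seen by the rows of some edge.

Let $z=(z_1,\dots,z_L)\in X$ be a unit vector. Write $z_j=z_j^\perp+\sum_ac_j^av_j^a$, where $z_j^\perp$ is orthogonal to all the $v_j^a$. Put $z_{L+1}^\perp=z_1^\perp$ and $c_{L+1}^a=-c_1^a$. The variance of $\inp{w_{j,i}}z$ is the squared distance from the projection of $z$ on $X_j\oplus X_{j+1}$ to the span of the $u_j^a$. It equals
\[
\nu_j(z)=|z_j^\perp|^2+|z_{j+1}^\perp|^2+\sum_a\frac{|v_j^a|^2|v_{j+1}^a|^2}{|v_j^a|^2+|v_{j+1}^a|^2}(c_j^a-c_{j+1}^a)^2.
\]
Each fraction is at least $m/4$. Going once around the cycle changes the sign of $c^a_j$, so $2|c_j^a|\le\sum_{j'}|c_{j'}^a-c_{j'+1}^a|$ for every $j$. By Cauchy--Schwarz, $\sum_j(c_j^a)^2\le\frac{L^2}4\sum_j(c_j^a-c_{j+1}^a)^2$. Therefore
\[
\sum_j\nu_j(z)\ge\sum_j|z_j^\perp|^2+\frac m{L^2}\sum_{j,a}(c_j^a)^2\ge\frac1{2L^2},
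\]
and some $j$ has $\nu_j(z)\ge1/(2L^3)$.

Let $\delta=10^{-4}/(2L^3)$. For this $j$, we have $\Pr[\inp{w_{j,i}}z^2<\delta]\le0.01$. Apply Fact~\ref{fact:vc} to each edge. With probability $1-o(1)$, every unit $z\in X$ then satisfies
\begin{equation}\label{eq:smallball}
V_i(z):=\sum_j\inp{w_{j,i}}z^2\ge\delta\qquad\text{for at least $0.95M$ values of $i$}.
\end{equation}

Assume~\eqref{eq:smallball}, and let $g$ be any linear $k$-junta on $\R^n$. It is invariant under translation by a subspace of codimension at most $k$. Let $E$ be the intersection of that subspace with $X$. By~\eqref{eq:dims},
\[
\dim E\ge\dim X-k\ge m-\ell-2L\ge m/2.
\]
Call $i$ \emph{bad} if the average of $V_i$ over the unit sphere of $E$ is less than $\delta/2$. For bad $i$, Markov's inequality gives $V_i<\delta$ on at least half of that sphere. So~\eqref{eq:smallball} implies that at most $0.1M$ indices are bad.

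If $i$ is not bad, then $\sum_j|\Pi_Ew_{j,i}|^2\ge\delta m/4$, and some $j$ has $|\Pi_Ew_{j,i}|\ge c\sqrt m/L^2$. Pair the vectors $b$ that differ only in position $j$. The triangle inequality shows that for at least half of all $b$,
\[
\lambda\Big|\Pi_E\sum_{j'}b_{j'}w_{j',i}\Big|\ge cC_0.
\]
Now condition on the projection of the input onto $E^\perp$. This fixes the address and the value of $g$. At an address $(i,b)$ as above, the argument of $\sq$ is a Gaussian with standard deviation at least $cC_0$. If $C_0$ is large enough, $f$ then takes each value with conditional probability at least $1/3$. Hence $\Pr[f\ne g]\ge0.9\cdot\frac12\cdot\frac13>\frac1{10}$.
\end{proof}

\section{Hiding a single sign}\label{sec:sign}

This section proves Theorem~\ref{thm:sign}. Write $N=2m$ and $v=(v_1,\dots,v_L)$. We fix a small constant $\eta>0$, then a constant $\beta\le\eta$ that is small in terms of $\eta$, and then take $m$ large. None of these choices depends on $\tau$. Put
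\[
d=\lfloor\beta m/\log m\rfloor,
\]
and consider a deterministic algorithm that makes at most $\beta md$ queries to each edge.

We give the algorithm extra information, so that each of its steps has one of two forms. Initially every row is \emph{closed}.
\begin{itemize}
\item It may \emph{measure} a closed row that has been measured fewer than $d$ times. It chooses a unit vector $x$, orthogonal to those used before on this row, and learns $\inp{w_{j,i}}x$.
\item It may \emph{open} a row that has been measured $d$ times, and learn the entire row.
\end{itemize}
By Gram--Schmidt, each original query is simulated by at most one step. At most $\beta m$ rows of each edge are ever opened. After padding with idle steps, the algorithm takes a fixed number $T\le m^3$ of steps.

At any time, let $\Pi_{j,i}$ be the projection onto the directions in which row $(j,i)$ is known, with $\Pi_{j,i}=I$ for an open row. Let $g_{j,i}=\Pi_{j,i}w_{j,i}$. Both are determined by the transcript.

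\subsection{The likelihood of a transcript}

Let $\mathbf P_0$ be the law of the transcript when all rows are independent standard Gaussians. For $u\in\R^N$ put $\alpha(u)=(|u|^2+\tau^2)/N$, and define
\begin{equation}\label{eq:lik}
\Lambda_{j,i}(u)=\Big(1-\frac{|\Pi_{j,i}u|^2}{N\alpha(u)}\Big)^{-1/2}\exp\Big(-\frac{\inp{g_{j,i}}u^2}{2(N\alpha(u)-|\Pi_{j,i}u|^2)}\Big).
\end{equation}
For a fixed projection $\Pi_{j,i}$, this is the density of $\Pi_{j,i}w_{j,i}$ given $u_j=u$, relative to the standard Gaussian on the range of $\Pi_{j,i}$. Given $v$ and a transcript, the rows are still independent, and each is conditioned only on its own answers. So the conditional densities of the successive answers in one row multiply to~\eqref{eq:lik}, even though the directions are chosen adaptively. It follows that in the single sign problem the transcript has density
\[
Z^\sigma=\int\prod_{j,i}\Lambda_{j,i}(u_j)\,d\gamma(v)
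\]
with respect to $\mathbf P_0$. The sign enters only through $u_L=(v_L,\sigma v_1)$.

We can control this integrand when the transcript is well behaved and $v$ is poorly aligned with it. The next definition makes both conditions precise.

\begin{definition}\label{def:reg}
Let $\cA_j\subset\R^m$ be the span of the first halves of the open rows of edge $j$. Let $\cB_j\subset\R^m$ be the span of the second halves of the open rows of edge $j-1$, with edges indexed modulo $L$. A transcript is \emph{regular} if, for every $j$,
\begin{enumerate}
\item[(R1)] $|g_{j,i}|^2\le2d$ for every closed row $(j,i)$;
\item[(R2)] the matrix $S_j=\sum_{i\text{ closed}}(g_{j,i}g_{j,i}^T-\Pi_{j,i})$ satisfies $\|S_j\|\le\sqrt\eta N$;
\item[(R3)] $|\inp ab|\le\eta|a||b|$ for all $a\in\cA_j$ and $b\in\cB_j$.
\end{enumerate}
Let $\zeta_{j,i}(u)=N^{-1/2}(\Pi_{j,i}u,\inp{g_{j,i}}u)\in\R^{N+1}$. A vector $u$ is \emph{typical for edge $j$} if $\alpha(u)\in[1/2,2]$ and $|\zeta_{j,i}(u)|\le\eta$ for every closed row $(j,i)$. We call $v$ \emph{typical} if each $u_j$ is typical for edge $j$.
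\end{definition}

The following lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
For either sign and any fixed time, the probability that $v$ is typical and the transcript is not regular is at most $m^{-10}$.
\end{lemma}

\subsection{A log-concave model of the posterior}

In this subsection we fix a regular transcript. Put
\[
Q_j(u)=\frac1{2\tau^2}\sum_{i\text{ open}}\inp{w_{j,i}}u^2.
\]

\begin{lemma}\label{lem:model}
For each $j$ there is a smooth even function $\Phi_j:\R^N\to\R$, determined by the transcript, such that $\|\nabla^2\Phi_j\|\le10^{-3}$ everywhere and
\[
\prod_i\Lambda_{j,i}(u)=e^{-Q_j(u)-\Phi_j(u)}\qquad\text{whenever $u$ is typical for edge $j$}.
\]
\end{lemma}

\begin{proof}
We drop the index $j$. For an open row,
\[
-\log\Lambda_i(u)=\frac{\inp{w_i}u^2}{2\tau^2}+\frac12\log\frac{\tau^2}N-\frac12\log\alpha.
\]
For a closed row, write $\zeta_i(u)=(\pi,y)$ with $y\in\R$, and let $p=|\pi|^2$. Then
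\[
-\log\Lambda_i(u)=\frac12\log\Big(1-\frac p\alpha\Big)+\frac{y^2}{2(\alpha-p)}=\frac{y^2-p}{2\alpha}+R(\alpha,\zeta_i).
\]
Here $R=p^2r_1(\alpha,p)+py^2r_2(\alpha,p)$ for fixed functions $r_1,r_2$ that are smooth on $[1/4,4]\times[0,1/8]$. The sum of $y^2-p$ over the closed rows is $u^TSu/N$.

Fix smooth cutoffs $\psi$ and $\chi$, where $\psi=1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$, while $\chi=1$ on $[0,1]$ and vanishes on $[4,\infty)$. Let $\wt R(\alpha,\zeta)=\psi(\alpha)\chi(|\zeta|^2/\eta^2)R(\alpha,\zeta)$, extended by zero. If $h\le\beta m$ is the number of open rows, define
\[
\Phi(u)=\frac h2\log\frac{\tau^2}N+\frac{\psi(\alpha)}{2\alpha}\cdot\frac{u^TSu}N-\frac h2\psi(\alpha)\log\alpha+\sum_{i\text{ closed}}\wt R(\alpha,\zeta_i(u)).
\]
This function is smooth and even, and it has the required value at typical $u$.

Differentiate twice along a unit vector $z$. Where $\alpha\le4$ we have
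\[
|u|\le2\sqrt N,\qquad|\partial_z\alpha|\le\frac4{\sqrt N},\qquad\partial_z^2\alpha=\frac2N,\qquad|\partial_z\zeta_i|^2\le\frac{1+\inp{g_i}z^2}N,\qquad\partial_z^2\zeta_i=0.
\]
So the second term of $\Phi$ contributes at most $C\|S\|/N\le C\sqrt\eta$, and the third at most $Ch/N\le C\eta$. The function $R$ vanishes to fourth order in $\zeta$, and each derivative of the cutoff in $\zeta$ costs a factor $O(1/\eta)$. Hence the gradient and the Hessian of $\wt R$ have norm at most $C\eta^2$, and the last term contributes at most
\[
\frac{C\eta^2}N\sum_{i\text{ closed}}\big(1+\inp{g_i}z^2\big)\le\frac{C\eta^2}N\,(2M+\|S\|)\le C'\eta^2.
\]
These constants do not depend on $\eta$, so the total is at most $10^{-3}$ when $\eta$ is small.
\end{proof}

Define
\[
H^\sigma(v)=\sum_{j=1}^L\Big(\frac{|v_j|^2}2+Q_j(u_j)+\Phi_j(u_j)\Big),\qquad\wt Z^\sigma=(2\pi)^{-mL/2}\int e^{-H^\sigma(v)}\,dv,
\]
and let $\mu^\sigma$ be the probability measure with density proportional to $e^{-H^\sigma}$. The next lemma shows that under $\mu^\sigma$, the vector $v$ is typical with room to spare.

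\begin{lemma}\label{lem:conc}
Fix a unit vector $x\in\R^N$. With $\mu^\sigma$-probability at least $1-m^{-10}$, for every $j$ and every closed row $(j,i)$,
\begin{equation}\label{eq:room}
\alpha(u_j)\in[1/2,2],\qquad|\zeta_{j,i}(u_j)|\le\eta/2,\qquad|\inp x{u_j}|\le m^{1/8}.
\end{equation}
\end{lemma}

\begin{proof}
Each $v_j$ belongs to two edges and each $Q_j$ is convex, so $\nabla^2H^\sigma\succeq0.99I$. Since $H^\sigma$ is even, $\mu^\sigma$ has mean zero. By Fact~\ref{fact:lc}, its covariance is at most $1.02I$, and a $1$-Lipschitz function deviates from its mean by $r$ with probability at most $2e^{-r^2/4}$. There are $O(m^2)$ conditions in~\eqref{eq:room}, and we show that each fails with probability $O(m^{-20})$. For the last one this is immediate.

For a closed row, $\E|\Pi_{j,i}u_j|\le\sqrt{2d}=o(\sqrt N)$. So $|\Pi_{j,i}u_j|\le\eta\sqrt N/4$ except with probability $e^{-\Omega(m)}$. By (R1),
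\[
\mu^\sigma\big(|\inp{g_{j,i}}{u_j}|>\eta\sqrt N/4\big)\le2\exp\Big(-\frac{\eta^2N}{128d}\Big)\le m^{-20}
\]
if $\beta$ is small. This handles the second condition.

For the first condition, we already have $\E|u_j|^2\le1.02N$. For a lower bound, let $z$ be a unit direction in the variable $v_j$ that is orthogonal to $\cA_j+\cB_j$. All the $Q$ terms are constant along $z$, so $\partial_z^2H^\sigma\le1.002$. Integration by parts and Cauchy--Schwarz give
\[
1=\big(\E[\inp{v_j}z\,\partial_zH^\sigma]\big)^2\le\E\inp{v_j}z^2\cdot\E(\partial_zH^\sigma)^2=\E\inp{v_j}z^2\cdot\E\partial_z^2H^\sigma.
\]
There are at least $(1-2\beta)m$ orthonormal choices of $z$, so $\E|v_j|^2\ge0.98m$ for every $j$, and $\E|u_j|^2\ge0.98N$. Since $\Var|u_j|\le1.02$, concentration of $|u_j|$ gives the first condition except with probability $e^{-\Omega(m)}$.
\end{proof}

\begin{lemma}\label{lem:twist}
For either sign, $\wt Z^\sigma\le(1+m^{-4})\wt Z^{-\sigma}$.
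\end{lemma}

We use the following statement about chains, proved in Appendix~\ref{app:chain}. It requires no upper bound on the forms $U_l$, which is why $\tau$ will play no role.

\begin{lemma}\label{lem:chain}
Let $J\ge2$, and let $Y_1,\dots,Y_J$ and $Y_{J+1}=Y_1$ be Euclidean spaces. Let $U_l$ be a quadratic form on $Y_l$ with $\nabla^2U_l\succeq I$. Let $\Psi_l:Y_l\times Y_{l+1}\to\R$ be smooth and even, with $\|\nabla^2\Psi_l\|\le1/8$. For $\sigma=\pm1$, put
\[
\mathcal Z^\sigma=\int\exp\Big(-\sum_{l=1}^J\big(U_l(z_l)+\Psi_l(z_l,z_{l+1})\big)\Big)\,dz_1\cdots dz_J,\qquad z_{J+1}=\sigma z_1.
\]
Then $\mathcal Z^{-\sigma}\ge(1-4^{1-J}\dim Y_1)\,\mathcal Z^\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
The form $Q_j$ couples $v_j$ and $v_{j+1}$ very strongly. We change variables so that it depends on a single site. Let
\[
E_j^-=\cA_j^\perp,\qquad E_j^+=\Pi_{\cB_j^\perp}\cA_j.
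\]
By (R3), $|\Pi_{\cB_j}a|\le\eta|a|$ for $a\in\cA_j$. Hence $\dim E_j^+=\dim\cA_j$, and $|\inp{e^+}{e^-}|\le2\eta|e^+||e^-|$ for all $e^\pm\in E_j^\pm$. So there is a unique decomposition $v_j=v_j^++v_j^-$ with $v_j^\pm\in E_j^\pm$.

Extend $E_j^\pm$, $Q_j$ and $\Phi_j$ periodically to all integers $j$, and set $v_{j+L}=\sigma v_j$. Define
\[
y_j=(v_j^+,v_{j+1}^-)\in E_j^+\times E_{j+1}^-,
\]
so that $y_{j+L}=\sigma y_j$. The map $v\mapsto(y_1,\dots,y_L)$ is a linear bijection, and the absolute value of its Jacobian does not depend on $\sigma$. Since $v_j^-\perp\cA_j$ and $v_{j+1}^+\perp\cB_{j+1}$, we have $Q_j(u_j)=Q_j(y_j)$. Therefore
\[
H^\sigma=\sum_{j=1}^L\Big(\frac{|y_j|^2}2+Q_j(y_j)+\Theta_j\Big),\qquad\Theta_j=\inp{v_j^+}{v_j^-}+\Phi_j(v_j,v_{j+1}).
\]
Here $\Theta_j$ is an even function of $(y_{j-1},y_j,y_{j+1})$ that does not otherwise involve $\sigma$. Its Hessian has norm at most $2\eta+2\cdot10^{-3}\le1/16$. By evenness, we may replace $\Theta_1$ with $\Theta_{L+1}$ in the sum.

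For $1\le l\le J=L/2$, let $z_l=(y_{2l-1},y_{2l})$. Let $U_l$ be the sum of $|y_j|^2/2+Q_j(y_j)$ over $j\in\{2l-1,2l\}$, and let $\Psi_l=\Theta_{2l}+\Theta_{2l+1}$. Then $\Psi_l$ depends only on $(z_l,z_{l+1})$, and Lemma~\ref{lem:chain} applies with $\dim Y_1\le4m$. Since $4^{-J}=2^{-L}\le m^{-6}$, we obtain $\wt Z^{-\sigma}\ge(1-16m^{-5})\wt Z^\sigma$.
\end{proof}

\subsection{The model remains accurate}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Write $\Pr^\sigma$ for probability in the single sign problem with sign $\sigma$. Fix a regular transcript, at any time. By Lemma~\ref{lem:model}, every set $W$ of typical vectors satisfies
\begin{equation}\label{eq:post}
Z^\sigma\cdot\Pr^\sigma[v\in W\mid\text{transcript}]=\wt Z^\sigma\cdot\mu^\sigma(W).
\end{equation}
Taking $W$ to be the set of all typical vectors and using Lemma~\ref{lem:conc}, we get
\begin{equation}\label{eq:ZZ}
Z^\sigma\ge(1-m^{-10})\wt Z^\sigma.
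\end{equation}
In particular, the conditional probability in~\eqref{eq:post} is at most $2\mu^\sigma(W)$.

Let $G_t$ be the event that, after $t$ steps, the transcript is regular and $v$ is typical. The empty transcript is regular, so $G_0$ fails with probability $e^{-\Omega(m)}$. We claim that
\begin{equation}\label{eq:step}
\Pr^\sigma[G_t\setminus G_{t+1}]\le4m^{-10}.
\end{equation}
Fix a regular transcript at time $t$. It determines the next step. If that step is idle or opens a row, then a typical $v$ remains typical. Suppose instead that it measures row $(j,i)$ along $x$. By~\eqref{eq:post} and Lemma~\ref{lem:conc}, the conditional probability that $v$ is typical but violates~\eqref{eq:room} is at most $2m^{-10}$. If $v$ satisfies~\eqref{eq:room}, then given $v$ the answer $\xi$ is Gaussian, with variance at most $1$ and mean
\[
-\frac{\inp x{u_j}\inp{g_{j,i}}{u_j}}{N\alpha(u_j)-|\Pi_{j,i}u_j|^2}=o(1).
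\]
So $|\xi|\le m^{1/8}$ except with probability $m^{-10}$. In that case $\zeta_{j,i}(u_j)$ changes by $N^{-1/2}\inp x{u_j}(x,\xi)$, which has length $O(m^{-1/4})\le\eta/2$. Nothing else changes, so $v$ remains typical. Together with Lemma~\ref{lem:reg} at time $t+1$, this proves~\eqref{eq:step}.

Summing over $t<T\le m^3$, we find that $G_T$ fails with probability at most $5m^{-7}$. Let $\mathcal R$ be the set of final transcripts that are regular and accepting. By~\eqref{eq:post}, Lemma~\ref{lem:twist}, and~\eqref{eq:ZZ} for the opposite sign,
\begin{align*}
\Pr^\sigma[\text{accept}]&\le5m^{-7}+\int_{\mathcal R}\wt Z^\sigma\,d\mathbf P_0\\
&\le5m^{-7}+\frac{1+m^{-4}}{1-m^{-10}}\int_{\mathcal R}Z^{-\sigma}\,d\mathbf P_0\ \le\ \Pr^{-\sigma}[\text{accept}]+m^{-2}.
\end{align*}
This holds for both signs, so the theorem follows with $c=\beta^2/2$.
\end{proof}

\appendix

\section{Decay of correlations along a chain}\label{app:chain}

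\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We integrate out one site at a time. Let $F_1=\Psi_1$, and for $2\le l\le J$ define $F_l:Y_1\times Y_{l+1}\to\R$ by
\begin{equation}\label{eq:F}
e^{-F_l(z,z')}=\int_{Y_l}e^{-F_{l-1}(z,w)-U_l(w)-\Psi_l(w,z')}\,dw.
\end{equation}
We claim that $F_l$ is even and $\mathcal C^2$ with bounded Hessian, and that
\[
\nabla^2_{z'z'}F_l\succeq-I/4,\qquad\|\nabla^2_{zz'}F_l\|\le4^{-l}.
\]
This holds for $l=1$. Assume it for $l-1$. The potential in~\eqref{eq:F} then has Hessian at least $(1-\frac14-\frac18)I\succeq I/2$ in $w$. So the integrand has Gaussian decay, and we may differentiate twice under the integral sign. Let $\E$, $\Var$ and $\Cov$ refer to the normalized integrand. For unit directions $e$ in $z$ and $e'$ in $z'$,
\begin{align*}
\partial_e\partial_{e'}F_l&=-\Cov(\partial_eF_{l-1},\partial_{e'}\Psi_l),\\
\partial_{e'}^2F_l&=\E\partial_{e'}^2\Psi_l-\Var(\partial_{e'}\Psi_l),\\
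\partial_e^2F_l&=\E\partial_e^2F_{l-1}-\Var(\partial_eF_{l-1}).
\end{align*}
As functions of $w$, the derivatives $\partial_eF_{l-1}$ and $\partial_{e'}\Psi_l$ have Lipschitz constants at most $4^{1-l}$ and $1/8$. By Fact~\ref{fact:lc}, all three expressions are bounded. The first is at most $2\cdot4^{1-l}/8=4^{-l}$ in absolute value, and the second is at least $-\frac18-\frac1{32}\ge-\frac14$. Evenness follows by substituting $-w$ for $w$. This proves the claim.

Since $F_J$ is even,
\[
2\,|F_J(z,z)-F_J(z,-z)|=\Big|\int_{-1}^1\!\int_{-1}^1\partial_a\partial_bF_J(az,bz)\,da\,db\Big|\le4^{1-J}|z|^2.
\]
Now $\mathcal Z^\sigma=\int e^{-U_1(z)-F_J(z,\sigma z)}\,dz$. Let $\E^\sigma$ be expectation for the full chain with sign $\sigma$. Its potential is even and has Hessian at least $(1-\frac28)I$, so $\E^\sigma|z_1|^2\le2\dim Y_1$ by Fact~\ref{fact:lc}. Hence
\[
\frac{\mathcal Z^{-\sigma}}{\mathcal Z^\sigma}=\E^\sigma e^{F_J(z_1,\sigma z_1)-F_J(z_1,-\sigma z_1)}\ge1-\frac{4^{1-J}}2\,\E^\sigma|z_1|^2\ge1-4^{1-J}\dim Y_1.\qedhere
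\]
\end{proof}

\section{Some useful results on adaptive Gaussian measurements}\label{app:reg}

We first treat rows with no hidden vector, and then deduce Lemma~\ref{lem:reg}. The parameters are those of Section~\ref{sec:sign}.

\begin{lemma}\label{lem:gauss}
Let $w_1,\dots,w_M$ be independent standard Gaussians in a space of dimension $N$. Suppose that an adaptive procedure measures each row at most $d$ times and opens at most $\beta m$ rows. With probability at least $1-m^{-12}$, when the procedure ends, every closed row has $|g_i|^2\le2d$, and
\[
\Big\|\sum_{i\text{ closed}}(g_ig_i^T-\Pi_i)\Big\|\le\eta N.
\]
\end{lemma}

\begin{proof}
Given the past, the answer to each measurement is a standard Gaussian $\xi$. For every row, open or closed, let $\Pi_i^{(e)}$ be the projection onto its first $e$ measured directions, or onto all of them if there are fewer. Let $g_i^{(e)}=\Pi_i^{(e)}w_i$. Since $\E e^{\xi^2/4}=\sqrt2$, we have $\E\exp(|g_i^{(d)}|^2/4)\le2^{d/2}$. So, except with probability $M(2/\mathrm e)^{d/2}$,
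\begin{equation}\label{eq:short}
|g_i^{(e)}|^2\le2d\qquad\text{for all $i$ and all $e\le d$}.
\end{equation}

\emph{Subsets of rows.} We claim that, except with probability $d\exp(-d/2)$, for all $e\le d$ and all nonempty $I\subset[M]$,
\begin{equation}\label{eq:subsets}
\Big\|\sum_{i\in I}g_i^{(e)}(g_i^{(e)})^T\Big\|\le16\Big(d+|I|\log\frac{30M}{|I|}\Big).
\end{equation}
We use the method of mixtures, as in~\cite{APS11}. Fix $e$ and a unit vector $a\in\R^M$. Put $Y=\sum_ia_ig_i^{(e)}$ and $V=\sum_ia_i^2\Pi_i^{(e)}$, so that $V\succeq0$, $\|V\|\le1$ and $\tr V\le d$. For each fixed $z$, the exponential martingale gives $\E\exp(\inp zY-z^TVz/2)=1$. Averaging over $z\sim\gamma$, we get
\[
1=\E\Big[\det(\mathrm{Id}+V)^{-1/2}\exp\big(Y^T(\mathrm{Id}+V)^{-1}Y/2\big)\Big]\ge\exp(-d/2)\,\E\exp(|Y|^2/4).
\]
Thus $|Y|^2>4(d+h\log(30M/h))$ with probability at most $\exp(-d/2)(30M/h)^{-h}$. There are at most $(3M/h)^h$ sets $I$ of size $h$, and the unit sphere of $\R^I$ has a $\frac12$-net of size at most $5^h$. A union bound over $e$, $I$ and the net proves~\eqref{eq:subsets}.

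\emph{All rows.} Let $S=\sum_{i=1}^M\big(g_i^{(d)}(g_i^{(d)})^T-\Pi_i^{(d)}\big)$. If a row with known part $g$ is measured along $x$, then $x\perp g$, and the measurement contributes
\[
\Delta=(\xi^2-1)xx^T+\xi(xg^T+gx^T)
\]
to $S$. Given the past, $\E\Delta=0$ and $\E\Delta^2=(2+|g|^2)xx^T+gg^T$. When~\eqref{eq:short} and~\eqref{eq:subsets} hold, the sum of these conditional second moments has norm at most
\[
(2+2d)M+\sum_{e<d}\Big\|\sum_{i=1}^Mg_i^{(e)}(g_i^{(e)})^T\Big\|\le CdN.
\]
Multiply each $\Delta$ by the indicator that $|\xi|\le m^{1/4}$ and $|g|^2\le2d$, and subtract the conditional mean. The new increments have norm $O(m^{3/4})$, and their conditional second moments are no larger than before in the semidefinite order. There are at most $Md$ measurements, and each subtracted mean has norm $\exp(-\Omega(\sqrt m))$. Also, every indicator equals one except with probability $\exp(-\Omega(\sqrt m))$. Fact~\ref{fact:freedman} now gives
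\[
\Pr[\|S\|>\eta N/2]\le2N\exp(-c\eta^2N/d)+\exp(-\Omega(\sqrt m))\le m^{-13}
\]
if $\beta$ is small.

\emph{Closed rows.} It remains to remove the open rows from $S$. By~\eqref{eq:subsets}, their contribution has norm at most $\beta m+16(d+\beta m\log(60K/\beta))$. This is at most $\eta N/2$ if $\beta$ is small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Stop the algorithm at the given time. Fix $j$ and condition on $v$.

\emph{Conditions (R1) and (R2).} Condition also on the rows of all the other edges, and drop the index $j$. Regard $\R^N$ as the first $N$ coordinates of $\R^{N+1}$, and let $\omega$ be the unit vector in the direction of $(u,\tau)$. We can realize $w_i$ as the first $N$ coordinates of a standard Gaussian $w_i'$ in $\omega^\perp$. For $x\in\R^N$, we then have $\inp{w_i}x=\inp{w_i'}{\Pi_{\omega^\perp}x}$. Since $\tau>0$, the map $\Pi_{\omega^\perp}$ is a bijection from $\R^N$ to $\omega^\perp$. So, after Gram--Schmidt, the algorithm becomes a procedure on the rows $w_i'$ of the kind in Lemma~\ref{lem:gauss}.

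Write $\Pi_i'$ and $g_i'$ for the corresponding projections and known parts. The range of $\Pi_i'$ is the image under $\Pi_{\omega^\perp}$ of the range of $\Pi_i$. Suppose that the conclusion of Lemma~\ref{lem:gauss} holds for these, and that $v$ is typical. For a closed row,
\[
|\Pi_i\omega|^2+\inp{g_i}\omega^2=|\zeta_i(u)|^2/\alpha(u)\le2\eta^2.
\]
The ranges of $\Pi_i$ and $\Pi_i'$ have equal dimension, and every unit vector in the first is within $|\Pi_i\omega|$ of the second. Hence $\|\Pi_i-\Pi_i'\|\le2\eta$.

For $x$ in the range of $\Pi_i$ we have $\inp{g_i}x=\inp{g_i'}{\Pi_{\omega^\perp}x}=\inp{g_i'}x$. So $g_i=\Pi_ig_i'$, which gives (R1). Moreover, $g_i'$ lies in the span of $\omega$ and the range of $\Pi_i$, so $g_i'-g_i$ is a multiple of $\omega-\Pi_i\omega$. Since $\inp{g_i'}\omega=0$,
\[
|g_i'-g_i|=\frac{|\inp{g_i}\omega|}{|\omega-\Pi_i\omega|}\le2\eta.
\]
Let $G$ and $G'$ be the matrices whose columns are the $g_i$ and the $g_i'$ of the closed rows. Then $\|G-G'\|\le2\eta\sqrt M$ and $\|G'\|^2\le M+\eta N$. Consequently,
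\[
\|S_j\|\le\eta N+2\eta M+\|GG^T-G'G'^T\|\le C\eta N\le\sqrt\eta N,
\]
which is (R2).

\emph{Condition (R3).} This is the usual restricted isometry argument~\cite{BDDW}. Condition only on $v$. The first halves of the rows of edge $j$ and the second halves of the rows of edge $j-1$ are $2M$ independent centered Gaussians in $\R^m$. Each has covariance $I-av_jv_j^T$ for some $0\le a\le|v_j|^{-2}$. The same is true of any fixed linear combination of them with a unit coefficient vector. The squared length of such a combination is therefore within $\eta m/4$ of $m$, except with probability $C\exp(-c\eta^2m)$.

Take a union bound over all sets of $h=\lfloor2\beta m\rfloor$ of these vectors, and over a $\frac14$-net of coefficient vectors for each set. There are at most $(6M/h)^h9^h$ choices. If $\beta$ is small, then with probability $1-\exp(-\Omega(m))$, the Gram matrix of every $h$ of the vectors is within $\eta m/2$ of $mI$ in operator norm. This includes the halves of the open rows, however they were chosen. So for $a\in\cA_j$ and $b\in\cB_j$,
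\[
|\inp ab|\le\frac{\eta/2}{1-\eta/2}|a||b|\le\eta|a||b|.
\]

A union bound over the $L\le m$ edges gives a total failure probability of at most $m\,(m^{-12}+\exp(-\Omega(m)))\le m^{-10}$.
\end{proof}

\end{document}
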